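# THE AFFINE EQUIVARIANT RANK COVARIANCE MATRIX WITHOUT SYMMETRY: UNIVERSAL BOUNDS AND HIGH-DIMENSIONAL EFFICIENCY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ollila, Croux and Oja (2004) found the influence function and the efficiency of the affine equivariant rank covariance matrix (RCM) at elliptical distributions. We study the RCM at every nondegenerate $k$-variate distribution with finite second moments. The results are expressed through one affine invariant $\lambda$, a normalized moment ratio of the volume of a random simplex. Oja ranks are linear in the observations up to a relative mean squared error $O(\lambda k^{-1}\log k)$. The influence functions for shape of the RCM and of the covariance matrix agree up to a relative mean error $O(\lambda(k^{-1}\log k)^{1/2})$. The index $\lambda$ is bounded under a moment condition on quadratic forms that includes all log-concave distributions. For scale mixtures of such distributions, with moment conditions on the scale, we find the limit of the asymptotic shape efficiency as $k\to\infty$. It depends on the mixing law alone. We also bound the error of computing the RCM from random subsets.

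*Key words and phrases:* High dimension, influence function, log-concave distribution, multivariate rank, random determinant, scatter matrix, zonoid.

## 1. Introduction

A rank method is useful to the extent that its good properties survive outside a parametric model. The multivariate ranks of Brown and Hettmansperger (1987), derived from the simplex volumes of Oja (1983), are affine equivariant, explicit and need no location estimate. Their covariance matrix, the RCM, can replace the usual covariance matrix in multivariate analysis. Its theory, however, has relied on symmetry. Visuri et al. (2003) proved that the RCM is proportional to the inverse covariance matrix if the standardized distribution is invariant under permutations and sign changes. Ollila, Croux and Oja (2004) calculated its influence function at elliptical models. For dimensions up to eight they found almost no loss of efficiency at the normal distribution, and gains at $t$ distributions. They left open how many random subsets are needed to compute the RCM with little loss.

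What the RCM estimates without symmetry, and whether these efficiencies persist, does not seem to have been determined. Later work includes the zonoid geometry of the Oja objective function (Koshevoy, Möttönen and Oja (2004)) and algorithms (Fischer et al. (2020)). High-dimensional approximations are known for M-estimators of scatter, at elliptical models (Dümbgen (1998)) and beyond (Romanov, Kur and Nadler (2023)). An M-estimator is a weighted covariance matrix from the outset. The RCM is instead an average over $(2k+1)$-tuples of a discontinuous kernel, whose order grows with the dimension.

We prove inequalities for the ranks, the RCM and its influence function that hold at every nondegenerate distribution with second moments. They involve a single index $\lambda$, which stays bounded as $k$ grows for a large class of skewed and non-elliptical laws. For heavy-tailed scale mixtures of these laws, they yield a limiting efficiency that depends only on the mixing variable.

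The proofs rest on two observations. First, the ranks are the derivative of the expected simplex volume with respect to displacements of the observations. Urysohn's inequality bounds this volume along a whole line of displacements, and the three lines theorem converts that bound into one on the derivative. Second, conditioning on half of the vertices of a simplex gives a problem of the same type in half the dimension. Hoeffding's projection inequality then shows that a single vertex has very little effect on the nonlinear part of the ranks.

Section 2 introduces the index. The RCM is treated in Section 3, its influence function in Section 4 and its efficiency in Section 5. Section 6 concerns finite samples and random subsets, and Section 7 contains some comments. All proofs are in the Appendix.

## 2. Affine Equivariant Ranks and a Volume Index

Throughout, $k\ge2$ and $d=k+1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The letter $C$ denotes a positive constant that may change from line to line. It is absolute unless stated otherwise. For $v\in\mathbb R^d$, let $v_*$ consist of the last $k$ coordinates of $v$.

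To $x\in\mathbb R^k$ attach $\xi=(1,x^T)^T$. Let $F$ have mean $\mu$ and nonsingular covariance matrix $\Sigma$, and let $x_0,\dots,x_k$ be independent observations from $F$. Then
$$V=|\det(\xi_0,\dots,\xi_k)|$$
is $k!$ times the volume of their simplex. Define the cofactor vector $c$ by $\det(y,\xi_1,\dots,\xi_k)=y^Tc$. The Oja objective function, the *rank function* and the *rank covariance matrix* are
$$V(x;F)=E|\xi^Tc|,\qquad R(x)=E[\operatorname{sign}(\xi^Tc)\,c_*],\qquad D=E[R(x_0)R(x_0)^T].$$
We put $\operatorname{sign}(0)=0$, so no continuity of $F$ is needed. Under $x\mapsto Ax+b$ the ranks are multiplied by $|\det A|(A^{-1})^T$. The linear function
$$L(x)=w\Sigma^{-1}(x-\mu),\qquad w=E(V)/d,$$
transforms in the same way.

The *volume index* of $F$ is the affine invariant
$$\lambda=\frac{E(V^2)}{\sqrt d\,\{E(V)\}^2}=\frac{d!\,\det\Sigma}{\sqrt d\,\{E(V)\}^2}.\tag{1}$$
By Lemma 1 in the Appendix, $\lambda\ge1/C$ always. At the normal distribution, $\lambda\to(\pi/2)^{1/2}$ as $k\to\infty$.

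To see when $\lambda$ is bounded, consider the following condition on a random vector $z$ with $E(zz^T)=I$.

**Condition (Q).** For some $q>2$ and $K<\infty$, and all symmetric matrices $B$,
$$\{E|z^TBz-\operatorname{tr}B|^q\}^{1/q}\le K\|B\|.$$

**Proposition 1.** *If $\Sigma^{-1/2}(x-\mu)$ satisfies* (Q)*, then $\lambda$ is bounded by a constant depending only on $q$ and $K$.*

Condition (Q) holds, with $K$ free of the dimension, for independent standardized components with uniformly bounded moments of order $2q$ (Bai and Silverstein (2010, Lemma B.26)). It also holds for every standardized log-concave distribution. Indeed, Letwin (2026, Theorem 1.2) proved that $\operatorname{Var}(z^TBz)\le8\|B\|^2$ in that case, and the $L_3$ and $L_2$ norms of a quadratic polynomial under a log-concave law agree up to an absolute factor (Carbery and Wright (2001)). Letwin's preprint is used only for this example.

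## 3. The Rank Covariance Matrix at an Arbitrary Distribution

Let $1+\gamma_1,\dots,1+\gamma_k$ be the eigenvalues of $\Sigma D/w^2$. They are affine invariant.

**Theorem 1.** *For every $F$ with finite nonsingular covariance matrix, $L$ is the least squares affine approximation of $R$, and $0\le\gamma_j\le C\lambda$ for all $j$. Moreover,*
$$\sum_{j=1}^k\gamma_j=w^{-2}E|\Sigma^{1/2}\{R(x)-L(x)\}|^2\le C\lambda\log k,\tag{2}$$
*and*
$$\sum_{j=1}^k\gamma_j\le P(V>0)\,\frac{E(V^2)}{\{E(V)\}^2}-1.\tag{3}$$

Since $w^{-2}E|\Sigma^{1/2}L(x)|^2=k$, the relative mean squared error of the linear approximation is $O(\lambda k^{-1}\log k)$. The canonical correlations between an observation and its rank are $(1+\gamma_j)^{-1/2}$.

The theorem also identifies what the RCM estimates when $\lambda$ is bounded. The matrices $D$ and $w^2\Sigma^{-1}$ then agree within a constant factor in every direction, and within a factor $1+\varepsilon$ on a subspace of codimension $O(\varepsilon^{-1}\log k)$. At the normal distribution, the constants in Ollila, Croux and Oja (2004, Appendix A.1) give $\sum\gamma_j=0.14$, $0.27$ and $0.34$ for $k=2$, $4$ and $6$.

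## 4. Influence Functions without Symmetry

Let $R(\tilde x\mid x)$ be defined as $R(\tilde x)$, but with $x_1$ held fixed at $x$. As $D$ is the mean of a kernel in $2k+1$ observations, its influence function is
$$\operatorname{IF}(x;D,F)=R(x)R(x)^T+kE[R(\tilde x\mid x)R(\tilde x)^T+R(\tilde x)R(\tilde x\mid x)^T]-(2k+1)D,\tag{4}$$
where $\tilde x\sim F$. This is the symmetrized form of equation (12) of Ollila, Croux and Oja (2004), who evaluated the middle term using rotation invariance. The next theorem evaluates it at any distribution, up to a controlled remainder.

**Theorem 2.** *For every $F$ with finite nonsingular covariance matrix,*
$$\begin{aligned}\operatorname{IF}(x;D,F)={}&R(x)R(x)^T-R(x)L(x)^T-L(x)R(x)^T\\&+\Big\{\frac{2V(x;F)}{w}-2k-1\Big\}D+D^{1/2}\Omega(x)D^{1/2},\end{aligned}$$
*where $E\|\Omega(x)\|^2\le C\lambda^2k\log k$.*

The rank function is bounded, so the explicit terms grow at most linearly in $x$, as in the elliptical case.

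Principal axes, correlations and regression coefficients depend on a scatter matrix only through its shape, that is, only up to a scalar factor. Write $A^\circ=A-k^{-1}\operatorname{tr}(A)I$. The standardized *influence function for shape* of a scatter functional $S$ is
$$[S^{-1/2}\operatorname{IF}(x;S,F)S^{-1/2}]^\circ.$$
The scatter functional based on the RCM is a scalar multiple of $D^{-1}$. For it, and for the covariance matrix, this gives
$$J_R(x)=-[D^{-1/2}\operatorname{IF}(x;D,F)D^{-1/2}]^\circ,\qquad J_{\rm Cov}(x)=[\Sigma^{-1/2}(x-\mu)(x-\mu)^T\Sigma^{-1/2}]^\circ.$$

**Corollary 1.** *For every $F$ standardized to have $\mu=0$ and $\Sigma=I$,*
$$E\|J_R(x)-J_{\rm Cov}(x)\|\le C\lambda\Big(\frac{\log k}{k}\Big)^{1/2}E\|J_{\rm Cov}(x)\|.$$

## 5. Limiting Efficiencies in High Dimension

For fixed $k$ and finite second moments, the sample RCM is asymptotically linear with influence function (4); see Visuri et al. (2003) and Ollila, Croux and Oja (2004, Section 5). Hence $E\|J_R\|^2$ is the sum of the limiting variances of the entries of the standardized shape estimate. We define
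$$\operatorname{ARE}(F)=E\|J_{\rm Cov}\|^2/E\|J_R\|^2.$$
This ratio is affine invariant. At elliptical distributions it equals the usual off-diagonal efficiency.

Consider the model
$$x=\mu+\tau Az.\tag{5}$$
Here $A$ is nonsingular, $z$ has mean zero and identity covariance matrix, and $\tau>0$ is independent of $z$. We normalize so that $E(\tau)=1$. A normal $z$ with $\tau^{-2}$ proportional to $\chi^2_\nu$ gives the $t$ distribution. In general $z$ may be skewed or discrete, and its components may be dependent.

For nonconstant $\tau$ the index (1) grows exponentially with $k$. The inequalities behind Theorems 1 and 2 still apply, after weighting the distribution by $\tau$.

**Theorem 3.** *Let $k\to\infty$ in model* (5)*. Suppose that $z$ satisfies* (Q) *with fixed $q$ and $K$. Suppose that $\tau$ has a fixed law with all negative moments finite and $E(\tau^{2+\delta})<\infty$ for some $\delta>0$. Use coordinates in which $\mu=0$ and $A=I$.*

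(a) *There are scalars $s_k>0$ such that $\|s_kD-I\|=O(k^\varepsilon)$ for every $\varepsilon>0$.*

(b) *We have $E\|J_R(x)-(2\tau-1)[zz^T]^\circ\|^2=o(k^2)$, and $k^{-2}E\|J_R\|^2\to4E(\tau^2)-3$.*

(c) *If also $E(\tau^4)<\infty$, then*
$$\operatorname{ARE}(F)\to\frac{E(\tau^4)}{\{E(\tau^2)\}^2\,\{4E(\tau^2)-3\}}.\tag{6}$$

The law of $z$ has disappeared from the limit. In particular, the efficiency tends to one along every sequence of log-concave distributions. The same is true for independent $t_5$ components, whereas the limit at the multivariate $t_5$ distribution is $1.75$. Within this model, any gain of the RCM in high dimension is due to the common scale factor.

The weight $2\tau-1$ has the form found by Ollila, Oja and Croux (2003) for the sign covariance matrix at elliptical models. Table 1 compares (6) with known elliptical values.

Table 1. Shape efficiency of the RCM when $\tau$ is the mixing variable of $t_\nu$. The first two rows, for normal $z$, are from Ollila, Croux and Oja (2004). The last row holds for every $z$ in Theorem 3.

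| | $\nu=5$ | $6$ | $8$ | $15$ | $\infty$ |
|---|---|---|---|---|---|
| $k=2$ | 2.05 | 1.47 | 1.20 | 1.06 | 0.99 |
| $k=8$ | 1.88 | 1.37 | 1.14 | 1.04 | 0.99 |
| $k\to\infty$ | 1.75 | 1.31 | 1.11 | 1.02 | 1.00 |

## 6. Finite Samples and Random Subsets

Let $x_1,\dots,x_n$ be a data set not contained in a hyperplane, with covariance matrix $\hat\Sigma$ (divisor $n$). For a $k$-subset $H$ of the data, let $c(H)$ be its cofactor vector. The observed ranks and the sample RCM are
$$R_i=\operatorname{ave}_H[\operatorname{sign}\{\xi_i^Tc(H)\}\,c(H)_*],\qquad\hat D=\operatorname{ave}_i(R_iR_i^T).$$
With averages over all $d$-subsets, put
$$\hat\lambda=\frac{\operatorname{ave}(V^2)}{\sqrt d\,\{\operatorname{ave}(V)\}^2},\qquad\hat w=\Big(1-\frac kn\Big)\frac{\operatorname{ave}(V)}d.$$
Set $\hat\lambda=\infty$ for data contained in a hyperplane. Let $1+\hat\gamma_j$ be the eigenvalues of $\hat\Sigma\hat D/\hat w^2$.

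**Corollary 2.** *For every data set with $n\ge2k$ that is not contained in a hyperplane, $\hat\gamma_j\ge0$ and*
$$\sum_j\hat\gamma_j\le\hat\lambda\min\{\sqrt d,\ Ce^{d^2/n}\log k\}.$$
*For a random sample from any $F$ with finite nonsingular covariance matrix, and any $t>0$,*
$$P(\hat\lambda>4t\lambda)\le t^{-1}+C\lambda k/n.$$

Thus the mean of the $\hat\gamma_j$ is $O_P(k^{-1/2})$ whenever $\lambda$ is bounded and $n/k\to\infty$, however slowly.

In practice $R_i$ is replaced by an average $\tilde R_i$ over $M$ independent uniformly chosen subsets $H$, the same for all $i$. This is an incomplete U-statistic in the sense of Blom (1976). Let $\tilde D=\operatorname{ave}_i(\tilde R_i\tilde R_i^T)$ and write
$$\hat D^{-1/2}\tilde D\hat D^{-1/2}-I=\Delta_1+\Delta_2,$$
where $\Delta_1$ is linear and $\Delta_2$ is quadratic in the errors $\tilde R_i-R_i$. The matrix $\Delta_2$ is positive semidefinite. Put
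$$\sigma=\frac{\hat\lambda d^{3/2}}{1-k/n},\qquad\kappa=\max_\ell\frac{\operatorname{ave}_i\ell(x_i)^4}{\{\operatorname{ave}_i\ell(x_i)^2\}^2},$$
with the maximum over nonzero affine functions $\ell$.

**Theorem 4.** *For every data set not contained in a hyperplane, with expectations taken over the random subsets,*
$$E\|\Delta_1\|^2\le4\sigma k/M,\qquad E\operatorname{tr}\Delta_2\le\sigma k/M.$$
*If $\hat\lambda\le\sqrt d/(64\kappa)$, then also $E\|\Delta_1\|^2\ge\sigma k/(8\kappa M)$.*

For bounded $\hat\lambda$ and $\kappa$, large $k$ and $n\ge2k$, the linear error therefore has mean square of exact order $k^{5/2}/M$. The quadratic error is of smaller order when this quantity is small. In the models of Theorem 3, the large-sample mean squared error of shape is of order $k^2/n$. The two errors balance at
$$M\asymp n\sqrt k.$$
Under these conditions, this gives the order of the number of subsets asked for by Ollila, Croux and Oja (2004, Section 6).

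## 7. Final Comments

In high dimension, the efficiency of the RCM does not depend on elliptical symmetry. It is enough that random simplices have, possibly after reweighting, an expected volume within a constant factor of the largest one compatible with their second moments.

The results have limits. The constants have not been evaluated, so the bounds do not replace exact calculations in low dimensions. We do not know whether the logarithm in (2) is needed. Theorem 3 lets $n\to\infty$ before $k\to\infty$, and it concerns the sum of the variances of the entries, not each entry separately. Finally, without symmetry the two estimators have different population shapes. The efficiency compares their variability about their own targets, and Theorem 3(a) bounds the distance between those targets.

## Appendix

### A.1. Lemmas on Random Determinants

Call $\eta\in\mathbb R^m$ *isotropic* if $E(\eta\eta^T)=I$; its mean need not vanish. Orthogonal projections of an isotropic vector are isotropic in their range. For independent copies $\eta_1,\dots,\eta_m$, let $s$ be the sign of their determinant and $c_i$ the vector of cofactors of column $i$. Put
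$$W(\eta)=E|\det(\eta_1,\dots,\eta_m)|,\qquad h(y)=E|y^Tc_1|,\qquad r(y)=E[\operatorname{sign}(y^Tc_1)c_1],$$
and let $a_m=(m!)^{1/2}m^{-1/4}$.

We use two elementary identities. For independent copies of a square integrable pair $(\zeta,\zeta')$, expansion of the determinants gives
$$E[\det(\zeta_1,\dots,\zeta_m)\det(\zeta_1',\dots,\zeta_m')]=m!\det E(\zeta\zeta'^T).\tag{7}$$
The adjugate formula gives
$$\sum_{i=1}^m s\,c_i\eta_i^T=|\det(\eta_1,\dots,\eta_m)|\,I.\tag{8}$$

The first lemma is a known consequence of the zonoid representation of Vitale (1991).

**Lemma 1.** *For every square integrable $\zeta\in\mathbb R^m$, $W(\zeta)\le Ca_m\{\det E(\zeta\zeta^T)\}^{1/2}$.*

**Proof.** Both sides vanish in the singular case. Otherwise a linear map makes $\zeta$ isotropic. By Vitale's formula, $W(\zeta)/m!$ is the volume of the convex body with support function $u\mapsto E(u^T\zeta)_+$. Its mean width is proportional to $E|\zeta|\le\sqrt m$. For a standard normal vector this body is a ball, and $W=\prod_{j\le m}\mu_j$, where
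$$\mu_j=E(\chi_j)=\sqrt j\,\{1-1/(4j)+O(j^{-2})\}.$$
Urysohn's inequality states that balls maximize volume for given mean width (Schneider (2014)). Hence $W(\zeta)\le(\sqrt m/\mu_m)^m\prod_{j\le m}\mu_j\le Ca_m$. ∎

**Lemma 2.** *Let $\eta\in\mathbb R^m$ be isotropic, $m\ge2$. Put $W=W(\eta)$, $w=W/m$ and $e=r(\eta)-w\eta$. Then $E(e\eta^T)=0$, and*

(a) $m^2E|e|^2\le m!\,P(s\ne0)-W^2$;

(b) $m^2E|e|^2\le Ca_m^2\log m$;

(c) $m^2E\{v^Tr(\eta)\}^2\le Ca_m^2$ *for every unit vector $v$;*

(d) $h(y)\le Ca_{m-1}|y|$ *and* $|r(y)|\le Ca_{m-1}$ *for all $y$.*

**Proof.** For a unit vector $v$, $h(v)$ is the value of $W$ at the projection of $\eta$ on $v^\perp$. Also $|v^Tr(y)|\le h(v)$. So (d) follows from Lemma 1. Taking expectations in (8) gives $E[r(\eta)\eta^T]=wI$, that is, $E(e\eta^T)=0$.

If $e=0$, then (b) is trivial and (a) is the Cauchy–Schwarz inequality. Otherwise let $\phi=e/(E|e|^2)^{1/2}$ and $\Phi=E(\phi\phi^T)$, so that $\operatorname{tr}\Phi=1$. For complex $t$ define
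$$G(t)=\det(\eta_1+t\phi_1,\dots,\eta_m+t\phi_m),\qquad p(t)=E[sG(t)].$$
Here $s$ is the sign of $G(0)$, so $p$ is a polynomial. It satisfies
$$p(0)=W,\qquad p'(0)=mE[\phi^Tr(\eta)]=m(E|e|^2)^{1/2}.$$
By (7) and $E(\phi\eta^T)=0$,
$$E[G(t)G(t')]=m!\det(I+tt'\Phi).\tag{9}$$
Comparing coefficients shows that $G(0)$ and $G'(0)$ are orthogonal, each with second moment $m!$. Bessel's inequality gives $p(0)^2+p'(0)^2\le m!\,E(s^2)$, which is (a).

For (b), let $f(t)=p(t)e^{-t^2/2}$. Note that $\det(I+|t|^2\Phi)\le e^{|t|^2}$. For real $t$ we have $|p(t)|\le W(\eta+t\phi)$, so Lemma 1 gives $|f(t)|\le Ca_m$. For complex $t$, (9) with $t'=\bar t$ gives
$$|f(t)|\le(m!)^{1/2}\exp\{(\operatorname{Im}t)^2\}=a_mm^{1/4}\exp\{(\operatorname{Im}t)^2\}.$$
Let $b=\{\log(m+1)\}^{1/2}\ge1$. Apply the three lines theorem on the strips $0\le\pm\operatorname{Im}t\le b$. For $|t|\le1/b$ it yields
$$|f(t)|\le Ca_m(m^{1/4}e^{b^2})^{1/b^2}\le Ce^{5/4}a_m.$$
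Cauchy's estimate on this disc gives $|p'(0)|=|f'(0)|\le Ca_mb$, proving (b).

For (c), rotate $v$ to the first coordinate axis and put $g=v^Tr(\eta)$. Let $\zeta$ be $\eta$ with its first coordinate replaced by $g$. Expansion along the first row, Lemma 1 and Hadamard's inequality give
$$mE(g^2)=E[s\det(\zeta_1,\dots,\zeta_m)]\le W(\zeta)\le Ca_m\{E(g^2)\}^{1/2}.\qquad∎$$

Let $r(\cdot\mid y)$ be defined as $r(\cdot)$, with $\eta_2$ held fixed at $y$. Write $\|\cdot\|_2$ for the $L_2$ norm of a vector-valued function under the law of $\eta$.

**Lemma 3.** *Let $\eta\in\mathbb R^d$ be isotropic, and put $w=W/d$ and $\lambda=a_d^2/W^2$. Then*
$$k\,r(\tilde\eta\mid y)-\frac{h(y)}w\,r(\tilde\eta)=-r(y)\,y^T\tilde\eta+\Psi_y(\tilde\eta),\tag{10}$$
*where*
$$E\|\Psi_\eta\|_2^2\le C\lambda^2w^2k\log k,\qquad\|\Psi_y\|_2^2\le C\lambda^2w^2|y|^2k\log k\quad\text{for all }y.\tag{11}$$

**Proof.** Taking expectations in (8) with $\eta_1=y$ fixed gives
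$$r(y)y^T+kE[r(\eta\mid y)\eta^T]=h(y)I.$$
Hence $-r(y)y^T\tilde\eta$ is the projection of the left side of (10) on the linear functions of $\tilde\eta$. Let $e_y$ be the residual of $r(\cdot\mid y)$ after the same projection. Then
$$\Psi_y=k\,e_y-\frac{h(y)}w\,e=k(e_y-e)-\Big\{1+d\,\frac{h(y)-W}W\Big\}e.\tag{12}$$

Now hold $l$ columns $y_1,\dots,y_l$ fixed, and let $m=d-l\ge2$. Let $v_l$ be the $l$-volume of their parallelotope. If $v_l>0$, let $P$ be the projection on their orthogonal complement. The full determinant equals $\pm v_l$ times the $m$-dimensional determinant of the other columns projected by $P$. The conditional mean of its absolute value is therefore $v_lW(P\eta)$. Likewise, the conditional rank map is $v_l\,r_P(P\,\cdot)$, where $r_P$ is the rank map of $P\eta$. Both vanish if $v_l=0$.

Let $e_{y_1,\dots,y_l}$ be the residual of the conditional rank map. Projecting on all linear functions of $\eta$ leaves a residual no larger than projecting on those of $P\eta$. Lemmas 1 and 2(b) thus give
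$$v_lW(P\eta)\le Cv_la_m,\qquad\|e_{y_1,\dots,y_l}\|_2^2\le Cv_l^2a_m^2m^{-2}\log m.\tag{13}$$

Take $l=\lfloor d/2\rfloor$, and let the $y_i$ be independent copies of $\eta$. Successive projection gives $E(v_l^2)=d!/m!$, and $(d!/m!)a_m^2\le\sqrt2\,a_d^2$. So
$$E\{v_lW(P\eta)\}^2\le Ca_d^2,\qquad E\|e_{y_1,\dots,y_l}\|_2^2\le Ca_d^2d^{-2}\log k.\tag{14}$$
For a Hilbert space valued function $U$ of independent variables, the projections $E(U\mid y_i)-E(U)$ are orthogonal, and their mean squared norms sum to at most that of $U$ (Hoeffding (1948)). The two functions in (14) have projections $h(y_i)-W$ and $e_{y_i}-e$. Therefore
$$E\{h(\eta)-W\}^2\le Ca_d^2/d,\qquad E\|e_\eta-e\|_2^2\le Ca_d^2d^{-3}\log k.$$
We also have $a_d^2=\lambda d^2w^2$, $\lambda\ge1/C$ and, by Lemma 2(b), $\|e\|_2^2\le C\lambda w^2\log k$. Substitution in the last form of (12) gives the first bound in (11).

For the second bound, use the middle form of (12), together with (13) for $l=1$, Lemma 2(d) and $a_{d-1}^2\le C\lambda kw^2$. ∎

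The last lemma is a lower bound matching Lemma 1. It uses the familiar factorization of a determinant into successive distances (see Nguyen and Vu (2014) for independent entries), and follows the fourth moments along the successive projections.

**Lemma 4.** *If $\eta\in\mathbb R^d$ is isotropic and satisfies* (Q)*, then $W(\eta)\ge a_d/C$, where $C$ depends only on $q$ and $K$.*

**Proof.** Constants in this proof depend on $q$ and $K$. We may assume $q=2+2\delta$ with $0<\delta\le1/2$. For an $m$-dimensional subspace $\mathcal E$, let $Y$ be the projection of $\eta$ on $\mathcal E$, and put
$$X=|Y|^2/m-1,\qquad\nu(\mathcal E)=E|Y|,\qquad u=Y/|Y|.$$
Condition (Q) gives $E(X^2)\le C/m$ and $E|X|^q\le Cm^{-1-\delta}$. Hölder's inequality gives $\nu\ge\sqrt m/C$.

Let $E^*$ denote expectation with weight $|Y|/\nu$. Starting from $\mathcal E_d=\mathbb R^d$, draw $u$ under this weighted law and set $\mathcal E_{m-1}=\mathcal E_m\cap u^\perp$. The base times height formula and Jensen's inequality give
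$$W(\eta)=E^*\prod_{m=1}^d\nu(\mathcal E_m)\ge\exp\sum_{m=1}^dE^*\log\nu(\mathcal E_m).\tag{15}$$

Let $T$ be the fourth moment tensor of $Y$ minus that of a standard normal vector in $\mathcal E$. It acts on symmetric matrices, with $\langle B,TB\rangle=\operatorname{Var}(Y^TBY)-2\|B\|^2$. Its operator norm is thus at most $C$. Hence $\|TI\|\le C\sqrt m$, and
$$\alpha=\|T\|^2/m^2,\qquad\beta=\langle I,TI\rangle/m$$
are bounded in absolute value. Now $E(X)=0$, $E(X^2)=(2+\beta)/m$ and $\sqrt{1+X}\ge1+X/2-X^2/8-C|X|^q$. Therefore
$$\log\nu\ge\tfrac12\log m-\frac1{4m}-\frac\beta{8m}-Cm^{-1-\delta}.$$
By (15), it suffices to prove that $\sum_mE^*\beta(\mathcal E_m)/m\le C$.

We first show that
$$\|mE^*(uu^T)-I\|\le Cm^{-\delta},\qquad E^*\|T(uu^T)\|^2\le C(\alpha+m^{-1}).\tag{16}$$
The event $X<-1/2$ has weighted probability at most $Cm^{-1-\delta}$. For traceless symmetric $B$, its contribution to $mE^*(u^TBu)$ is at most $Cm^{-\delta}\|B\|$ in absolute value. Since $E(Y^TBY)=0$, the complementary event contributes
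$$\frac{\sqrt m}\nu\,E\big[Y^TBY\{(1+X)^{-1/2}1_{X\ge-1/2}-1\}\big].$$
The expression in braces is bounded by $2|X|$, so this term is $O(m^{-1/2}\|B\|)$. As $mE^*(uu^T)-I$ is traceless, the first bound follows. In the second bound, the event $X<-1/2$ contributes at most $C/m$. Its complement contributes at most
$$Cm^{-2}E\|T(YY^T)\|^2\le Cm^{-2}(\|TI\|^2+K^2\|T\|^2).$$
This proves (16).

Use primes for quantities on $\mathcal E\cap u^\perp$. The tensor $T'$ is obtained by applying $I-uu^T$ to each index of $T$. Bonferroni's inequality for these four commuting projections, and direct expansion, give respectively
$$\|T'\|^2\le\|T\|^2-4\|T(u,\cdot,\cdot,\cdot)\|^2+6\|T(uu^T)\|^2,$$
$$(m-1)\beta'=m\beta-2u^T(TI)u+\langle uu^T,T(uu^T)\rangle.$$
By (16), $E^*\|T'\|^2\le(1-4/m)\|T\|^2+Cm^{1-\delta}$ and $E^*[u^T(TI)u]=\beta+O(m^{-1/2})$. Hence
$$\frac{E^*\alpha'}{m-1}\le\frac\alpha m+Cm^{-2-\delta},\qquad\frac{E^*\beta'}{m-1}\le\frac\beta m+Cm^{-2}(\alpha^{1/2}+m^{-1/2}).$$
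Summing the first inequality from $d$ downwards yields $E^*\alpha(\mathcal E_m)\le C(m/d+m^{-\delta})$. The second then yields
$$E^*\beta(\mathcal E_m)\le C\{(m/d)^{1/2}+m^{-\delta/2}\}.$$
Dividing by $m$ and summing completes the proof. ∎

### A.2. Proofs of the Main Results

By affine equivariance we may standardize. Except in the proof of Theorem 3, take $\mu=0$, $\Sigma=I$ and $\eta=\xi$. Then $\eta$ is isotropic, $R=r(\eta)_*$, $L=wx$ and $V(x;F)=h(\xi)$. By (7), $E(V^2)=d!$, so the two definitions of $\lambda$ agree.

**Proof of Proposition 1.** Let $z$ be centered and satisfy (Q). Let $\eta_0$ be independent of $z$, with $E(\eta_0^2)=1$ and $E|\eta_0|^{2q}<\infty$. A centered quadratic form in $\eta=(\eta_0,z^T)^T$ can be written as
$$b_0(\eta_0^2-1)+2\eta_0b^Tz+(z^TBz-\operatorname{tr}B).$$
Condition (Q) for the matrix $bb^T$ bounds the $L_{2q}$ norm of $b^Tz$ by $(1+K)^{1/2}|b|$. So $\eta$ satisfies (Q), with a constant depending only on $q$, $K$ and the law of $\eta_0$. Take $\eta_0=1$ and apply Lemma 4. ∎

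**Proof of Theorem 1.** Lemma 2 gives $R=wx+e_*$, with $e_*$ orthogonal to $1$ and $x$. Thus $D=w^2I+E(e_*e_*^T)$, so that $\gamma_j\ge0$ and $\sum\gamma_j=E|e_*|^2/w^2$. Divide parts (c), (b) and (a) of the lemma by $W^2=d^2w^2$ to obtain the three upper bounds. ∎

**Proof of Theorem 2.** In (10) take $y=\xi$ and keep the last $k$ coordinates. Multiply by $R(\tilde x)^T$ and integrate over $\tilde x$. Since $\xi^TE[\tilde\xi R(\tilde x)^T]=wx^T$,
$$kE[R(\tilde x\mid x)R(\tilde x)^T]=\frac{V(x;F)}wD-R(x)L(x)^T+E[\Psi_\xi(\tilde\xi)_*R(\tilde x)^T].$$
Substitution in (4) gives the stated formula with $\Omega=B+B^T$, where
$$B=D^{-1/2}E[\Psi_\xi(\tilde\xi)_*\{D^{-1/2}R(\tilde x)\}^T].$$
The coordinates of $D^{-1/2}R$ are orthonormal, and $D\ge w^2I$. By Bessel's inequality, $\|B\|\le\|\Psi_\xi\|_2/w$. Now use (11). ∎

**Proof of Corollary 1.** Put $N=wD^{-1/2}$, $v=D^{-1/2}(R-L)$ and $\Gamma=\sum\gamma_j$. Theorem 2 gives
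$$J_R=[Nxx^TN-vv^T-\Omega]^\circ.$$
The eigenvalues of $N$ are $(1+\gamma_j)^{-1/2}\le1$, and $\|N-I\|^2\le\Gamma$. Hence
$$E\|Nxx^TN-xx^T\|\le2E(|x|\,|Nx-x|)\le2(k\Gamma)^{1/2}.$$
Also $E|v|^2=\sum\gamma_j/(1+\gamma_j)\le(k\Gamma)^{1/2}$. Finally, $E\|J_{\rm Cov}\|=\{k(k-1)\}^{1/2}$. The result follows from (2), the bound on $\Omega$ and $\lambda\ge1/C$. ∎

**Proof of Theorem 3.** Constants may now depend on $q$, $K$ and the law of $\tau$. Assume $\delta\le1$. Below, $\varepsilon>0$ is arbitrary.

*Reweighting.* Define $E_\tau(\cdot)=E(\tau\,\cdot)$, $b_0^2=E(\tau^{-1})$ and $\eta=((b_0\tau)^{-1},z^T)^T$. Under $E_\tau$, the vector $z$ keeps its law and remains independent of $\tau$, and $\eta$ is isotropic. By the proof of Proposition 1, $\eta$ satisfies (Q). Let $r,h,w,e,\Psi$ refer to $\eta$ under this weighted law. Its index is bounded by Lemma 4.

Since $\xi=\tau\operatorname{diag}(b_0,I)\eta$, multilinearity of the cofactors gives
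$$R(x)=b_0r(\eta)_*=b_0w(z+\rho),\qquad R(\tilde x\mid x)=b_0\tau\,r(\tilde\eta\mid\eta)_*,\tag{17}$$
where $\rho=e_*/w$. By Lemma 2(d), $|z+\rho|\le C\sqrt k$.

Let $U$ be either $|\rho|^2$ or $\|\Psi_\eta\|_2^2/(kw^2)$. Lemmas 2 and 3 give
$$E_\tau(U)\le C\log k,\qquad E_\tau(U\mid\tau)\le Ck(1+\tau^{-2})\log k.$$
Thus, for $f=f(\tau)\ge0$ and $t>0$,
$$E_\tau(fU)\le C\log k\,\{t+kE_\tau[f(1+\tau^{-2})1_{f>t}]\}.$$
Use $t=k^{\varepsilon/2}$ for $f=\tau^{-1}$ and $f=\tau^{-2}$, and use $t=\sqrt k$ for $f=\tau$. The moment assumptions yield
$$E(U)+E_\tau(\tau^{-2}U)=O(k^\varepsilon),\qquad E(\tau^2U)=O(k^{1-\delta/2}\log k).\tag{18}$$

*Part* (a). Put $s_k=(b_0w)^{-2}$. Then $s_kD-I=E(z\rho^T+\rho z^T+\rho\rho^T)$. By Bessel's inequality its norm is at most $2(E|\rho|^2)^{1/2}+E|\rho|^2$. Now (18) proves (a).

*Part* (b). Lemma 2 gives $E[\tau(z+\rho)z^T]=I$. By the Cauchy–Schwarz inequality, $s_kD\ge I/E(\tau^2)$. Hence $N=(s_kD)^{-1/2}$ has bounded operator norm, and $\|N-I\|=O(k^\varepsilon)$.

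Put $A_1=E(\rho\eta^T)$ and $g=\tau^{-1}(z+\rho)$. Multiply the last $k$ coordinates of (10), with $y=\eta$, by $g(\tilde\eta)^T$, and integrate over $\tilde\eta$ under $E_\tau$. Together with (4) and (17), this gives
$$-J_R=[pp^T-\tau(p\bar p^T+\bar pp^T)+\tau(B+B^T)]^\circ,\tag{19}$$
where
$$p=N(z+\rho),\qquad\bar p=N(z+A_1\eta),\qquad B=w^{-1}NE_\tau[\Psi_\eta(\tilde\eta)_*g(\tilde\eta)^T]N.$$

The operator norm of $E_\tau(gg^T)$ is at most $2b_0^2+2E_\tau(\tau^{-2}|\rho|^2)=O(k^\varepsilon)$. Thus $\|B\|^2\le O(k^\varepsilon)\|\Psi_\eta\|_2^2/w^2$. Taking $\varepsilon<\delta/2$ and using (18), we obtain $E(\tau^2\|B\|^2)=o(k^2)$.

Bessel's inequality under $E_\tau$ gives $\|A_1\|^2\le E_\tau(\tau^{-2}|\rho|^2)=O(k^\varepsilon)$. The matrix $E(\tau^2\eta\eta^T)$ has bounded operator norm. With (18) and the bounds on $N$, it follows that
$$E[(1+\tau^2)|p-z|^2]+E[\tau^2|\bar p-z|^2]=o(k).$$
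Now $|p|\le C\sqrt k$, and
$$p\bar p^T-zz^T=p(\bar p-z)^T+(p-z)z^T.$$
The same identity holds with $p$ in place of $\bar p$. Distinguishing the cases $|z|^2\le2k$ and $|z|^2>2k$ gives
$$|p-z|^2|z|^2\le2k|p-z|^2+C(|z|^2-k)^2.$$
By (Q), $E(|z|^2-k)^2=O(k)$. Therefore $p$ and $\bar p$ can be replaced by $z$ in (19) with mean squared error $o(k^2)$. This is the first assertion of (b). The second follows from the independence of $\tau$ and $z$, and from
$$E\|[zz^T]^\circ\|^2=(1-k^{-1})E|z|^4=k^2+O(k).$$

*Part* (c). Here $J_{\rm Cov}=\tau^2[zz^T]^\circ/E(\tau^2)$, so $k^{-2}E\|J_{\rm Cov}\|^2\to E(\tau^4)/\{E(\tau^2)\}^2$. Combine this with (b). ∎

**Proof of Corollary 2.** Let $F_n$ be the empirical distribution, and put $\pi_j=\prod_{i=0}^{j-1}(1-i/n)$. Determinants with repeated columns vanish. So at $F_n$ the ranks are $\pi_kR_i$, and
$$w=\pi_k\hat w,\qquad\lambda=\hat\lambda/\pi_d,\qquad P(V>0)\le\pi_d.$$
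Since $\pi_d\ge e^{-d^2/n}$ for $n\ge2k$, the first assertion follows from Theorem 1.

For the second, we may assume $n\ge16d$, as otherwise the bound is trivial for large $C$. Let $\zeta_l$ be the variance of the conditional mean of $V$ given $l$ vertices. Let $O$ be the size of the intersection of two independent uniform $d$-subsets of $\{1,\dots,n\}$. Then $\operatorname{Var}\{\operatorname{ave}(V)\}=E(\zeta_O)$, and $\zeta_l/l$ is nondecreasing (Hoeffding (1948, Section 5)).

By (14), $\zeta_l\le Ca_d^2l/d$ for $l\le d/2$. For all $l$ we have $\zeta_l\le d!=\sqrt d\,a_d^2$. Moreover $E(O)=d^2/n$, and a union bound gives $P(O>d/2)\le(4d/n)^{d/2}$. Hence
$$\operatorname{Var}\{\operatorname{ave}(V)\}\le Ca_d^2d/n=C\lambda W^2d/n.$$
Chebyshev's inequality gives $P\{\operatorname{ave}(V)<W/2\}\le C\lambda k/n$. Markov's inequality gives $P\{\operatorname{ave}(V^2)>tE(V^2)\}\le1/t$. Outside these two events, $\hat\lambda\le4t\lambda$. ∎

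**Proof of Theorem 4.** Standardize the data. Applying (7) to $F_n$ and its projections gives $\operatorname{ave}(V^2)=d!/\pi_d$ and
$$\operatorname{ave}_H\{c(H)c(H)^T\}=(k!/\pi_k)I=\sigma\hat w^2I.\tag{20}$$
For one random subset $H$ put
$$s_i=\operatorname{sign}\{\xi_i^Tc(H)\},\qquad a=\hat D^{-1/2}c(H)_*,\qquad b=\hat D^{-1/2}\operatorname{ave}_i(s_iR_i).$$
Then $E(ab^T)=I$, and $|b|\le1$ by Bessel's inequality. Since $\hat D\ge\hat w^2I$, (20) gives $E|a|^2\le\sigma k$. The matrix $\Delta_1$ is the mean of $M$ independent copies of $ab^T+ba^T-2I$, so
$$2E(|a|^2|b|^2)-4k\le M\,E\|\Delta_1\|^2\le4E(|a|^2|b|^2).$$
Also $M\,E\operatorname{tr}\Delta_2\le E|a|^2$. This proves the upper bounds.

For the lower bound, let $\theta=c(H)/|c(H)|$ when $c(H)\ne0$, and let $\ell_i=\theta^T\xi_i$. Then $\operatorname{ave}(\ell_i^2)=1$, and Hölder's inequality gives $\operatorname{ave}|\ell_i|\ge\kappa^{-1/2}$. Let $\Pi$ be the projection in $L_2(F_n)$ on the span of the rank coordinates. Since $\operatorname{ave}(R_i\ell_i)=\hat w\theta_*$, the squared norm of $\Pi\ell$ is
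$$t=\hat w^2\theta_*^T\hat D^{-1}\theta_*\le1.$$
Consequently $|a|^2=|c(H)|^2t/\hat w^2$, and
$$|b|\ge\langle s,\Pi\ell\rangle\ge\kappa^{-1/2}-(1-t)^{1/2}.$$

Weight the subsets by $|c(H)|^2$. By (20), $\theta\theta^T$ then has mean $I/d$. Using (3) at $F_n$, the weighted mean of $1-t$ is
$$1-\frac1d\sum_j\frac1{1+\hat\gamma_j}\le\frac{1+\sum_j\hat\gamma_j}d\le\frac{\hat\lambda}{\sqrt d}\le\frac1{64\kappa}.$$
So $1-t\le1/(4\kappa)$ with weighted probability at least $1/2$. On this event $t\ge3/4$ and $|b|^2\ge1/(4\kappa)$. Hence $E(|a|^2|b|^2)\ge3\sigma d/(32\kappa)$.

Finally, $\hat\lambda\sqrt d\ge1$ and the hypothesis imply $\sigma\ge d\ge64\kappa$. Therefore
$$M\,E\|\Delta_1\|^2\ge\frac{3\sigma d}{16\kappa}-4k\ge\frac{\sigma k}{8\kappa}.\qquad∎$$
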